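# One Bit per Round: The Regret of the Model Returned by Population-Based Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Population-Based Bandits (PB2) trains $B$ agents in parallel and periodically overwrites the worst with copies of the best. Its guarantee scores each round by whichever agent did best in that round. The user, however, receives one model, which collects rewards along a single line of ancestors. We determine the optimal regret of that model in the time-varying Gaussian process setting of PB2. With the PB2 copying rule, the optimal regret per round is $D(\log 2)+\Theta(1/\log^2 B)$, where $D$ is a conditional distortion-rate function. The floor $D(\log 2)$ is of the order of the drift rate, and depends on neither the population size nor the fraction replaced. It equals the regret of one fully informed agent who is given, on average, one bit of advice about each new reward function. The lower bound covers every adaptive choice of hyperparameters, and a simple sampling algorithm matches it from noisy observations.

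## 1 Introduction

Population Based Training (PBT, [1]) learns a hyperparameter schedule during one run. It alternates between assigning hyperparameters and copying weights from strong agents to weak ones. Parker-Holder, Nguyen and Roberts [2] recast the first step as a time-varying Gaussian process (GP) bandit. For the resulting algorithm, PB2, they gave a regret bound, and argued from it that larger populations improve final performance.

That bound concerns the best reward found by any agent in each round, a quantity which ignores the copying step. A model can collect all of those rewards only if each round's winner is the parent of the next round's winner. Under the PB2 copying rule, even the best agent has only two successors on average, itself included. This raises a question: *how good can the returned model be, and how much does a larger population help it?*

Our main contribution is an answer to second order. The limit as $B\to\infty$ is exactly a distortion-rate function evaluated at one bit, and the best policy approaches it at rate $1/\log^2 B$. This rate is familiar from branching-selection systems with a fixed step distribution [7, 8]. Here the steps are chosen by a controller who sees the whole population and may, for example, protect the leaders while gambling with the others. We prove that no such strategy improves the rate.

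## 2 Problem Statement

Hyperparameters lie in $\mathcal X=[0,r]^d$. We use the squared exponential kernel $k(x,x')=e^{-|x-x'|^2/2}$, with the length scale absorbed into $r$. Fix $\omega\in(0,1)$ and put $\alpha=\sqrt{1-\omega}$. As in [2, 5], the reward functions are

$$f_0=g_0,\qquad f_t=\alpha f_{t-1}+\sqrt\omega\,g_t,\qquad g_t\overset{\text{iid}}{\sim}GP(0,k).$$

Fix $\lambda\in(0,1/2]$ and $m\ge2$. For $B\ge1/\lambda$, let $N=\lfloor\lambda B\rfloor$ and $N'=\lceil N/(m-1)\rceil$. All scores start at $F_0^b=0$. Round $t$ has three steps.

- **Copy.** The agents are ranked. Each of the bottom $N$ draws a parent $\pi_t(b)$ independently and uniformly from the top $N'$. Every other agent is its own parent.
- **Select.** The policy chooses $x_t^1,\dots,x_t^B\in\mathcal X$.
- **Train.** The scores become $F_t^b=F_{t-1}^{\pi_t(b)}+f_t(x_t^b)$. Each $f_t(x_t^b)$ is observed with independent $\mathcal N(0,\sigma^2)$ noise.

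The PB2 rule is $m=2$. The **regret of the returned model** is

$$\mathcal R_T=\sum_{t=1}^T\max f_t-\max_b F_T^b .$$

The regret in [2] instead subtracts $\sum_t\max_b f_t(x_t^b)$. We call it the *best-of-batch regret*. A fixed grid already makes it $O(B^{-1/d})$ per round.

To describe a single round, let $s,g$ be independent draws from $GP(0,k)$ and set $f=\alpha s+\sqrt\omega g$. Write $M=\mathbb E\max f$. The **conditional distortion-rate function** is

$$D(R)=\inf\big\{\mathbb E[\max f-f(X)]\;:\;I(f;X\mid s)\le R\big\},$$

where $X\in\mathcal X$ is jointly distributed with $(s,f)$ and $I$ is mutual information in nats.

**Proposition 1.** *For each $R\ge0$ there is $c_R>0$, depending only on $R,r,d$, such that*

$$\max\big\{c_R\,\omega,\ (1-\alpha)M-\sqrt{2\omega R}\big\}\le D(R)\le(1-\alpha)M\le\omega M.$$

*Moreover, $D(R)\to0$ as $R\to\infty$.*

All proofs are in the Appendix.

## 3 Optimizing the Returned Model

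### 3.1 A Sampling Distribution for a Time-Varying Function

Let $\mathbb E_g$ denote expectation over $g$ alone. For $s\in C(\mathcal X)$, a probability measure $q$ on $\mathcal X$ and $\theta\in\mathbb R$, define

$$Z_q=\int e^{\theta f}dq,\qquad \Lambda_{s,q}(\theta)=\mathbb E_g\log Z_q,\qquad \Lambda_s=\max_q\Lambda_{s,q},\qquad \Lambda=\mathbb E\Lambda_s .$$

The maximization is concave. It is a log-optimal portfolio problem [14] in which the hyperparameter $x$ pays $e^{\theta f(x)}$.

**Lemma 2.** *For $\theta>0$ the maximizer $q_s$ is unique, is weakly continuous in $(s,\theta)$, and satisfies*

$$\mathbb E_g\big[e^{\theta f(x)}/Z_{q_s}\big]\le1\quad\text{for all }x\in\mathcal X.\tag{1}$$

*For each $R>0$ there is $\theta>0$ with*

$$\theta\Lambda'(\theta)-\Lambda(\theta)=R,\qquad R+\Lambda(\theta)=\theta\,(M-D(R)).\tag{2}$$

We use such a $\theta$ for $R=\log m$.

### 3.2 Algorithm and Convergence Guarantee

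> **Algorithm 1.** Set $\hat f_0=0$. For $t=1,\dots,T$:
> 1. **Copy weights** as in Section 2.
> 2. **Scout.** Spread $\lfloor\sqrt B\rfloor$ of the overwritten agents evenly over a fixed regular grid with $\lceil B^{1/(4d)}\rceil$ points per axis.
> 3. **Sample.** Give every other agent an independent draw from $q_{\hat f_{t-1}}$.
> 4. **Record.** Train. Let $\hat f_t$ be the multilinear interpolation of the scouts' average observations at the grid points.
>
> **Return** the top-ranked model.

Agents may be ranked by their true scores, or by the sums of $\hat f_u(x_u)$ along their lineages. The guarantee holds in both cases.

**Theorem 3.** *There are $c,C,B_0>0$, depending only on $r,d,\omega,\sigma,\lambda,m$, for which the following hold.*

*(a) For all $B$ and $T$, every policy has $\mathbb E\mathcal R_T\ge T\,D(\log m)-\theta^{-1}\log B$.*

*(b) For $B\ge B_0$ and $T\ge\log^5B$, every policy has*

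$$\frac{\mathbb E\mathcal R_T}{T}\ge D(\log m)+\frac c{\log^2B}.$$

*(c) For $B\ge B_0$ and $T\ge\log^5B$, Algorithm 1 has*

$$\frac{\mathbb E\mathcal R_T}{T}\le D(\log m)+\frac C{\log^2B}.$$

*In (a) and (b), the policy may rank the agents in any way and may know $f_0,\dots,f_{t-1}$ exactly before round $t$.*

Thus the two notions of regret separate. The best-of-batch regret can be made polynomially small in $B$, while the returned model loses order $\omega$ per round however large $B$ is. The lower bounds apply to PB2 with any acquisition function, including the variant in which only overwritten agents receive new hyperparameters.

**Remark.** The floor does not depend on $\lambda$ or $\sigma$. It is set by the ratio $m-1$ of recipients to donors, and it vanishes as that ratio grows.

By Proposition 1, one agent who knows $f_{t-1}$ has optimal regret $D(0)=(1-\alpha)M$ per round. An unlimited population under the PB2 rule improves on this by at most $\sqrt{2\omega\log2}$, in any dimension. Sudakov's inequality, applied to the corners of $\mathcal X$, gives $M\gtrsim\sqrt d$. So for fixed $r$ and $\omega$, the relative improvement tends to zero as the number of hyperparameters grows.

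## 4 Related Work

**Population Based Training.** The guarantees in [2] and its extension [3] concern the batch of hyperparameters and do not model ancestry. Borghi, Im and Pareschi [4] prove a large-population limit at a fixed horizon for softmax selection. They leave a rigorous treatment of rank-based selection open.

**Time-Varying Bandits.** Bogunovic, Scarlett and Cevher [5] introduced the reward model and proved an $\Omega(\omega T)$ lower bound for one agent. Mandl and Kekkonen [6] obtain $\tilde O(\omega^{1/4})$ regret per round for one agent. Theorem 3(a) extends the order-$\omega$ obstruction to every population size, and part (c) shows that its constant is exact in the limit.

**Branching with Selection.** Brunet and Derrida [7] predicted a $1/\log^2B$ correction to the speed of a selected population. The closest result to ours is its proof by Bérard and Gouéré [8], who obtain the sharp constant for i.i.d. steps from a fixed law. Our proof of (c) follows their comparison with killed branching random walks. It also needs a confinement estimate in a Markov environment; Mallein and Miłoś [9] study related barriers in i.i.d. time environments. The converse in [8] relies on the steps being independent of the configuration, so it does not apply to our policies.

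**Lossy Compression.** Tree codes approach the distortion-rate function of a memoryless source [10, 11]. For symmetric sources, Gallager [12] comes within $\varepsilon$ of it with $e^{O(1/\sqrt\varepsilon)}$ computation. Conditioning on the past corresponds to feed-forward coding [13], and Lemma 2 is a conditional form of classical rate-distortion duality [15]. The idea that bounded fecundity limits information gain goes back to Kimura [16].

**Buffer Control.** Inverse-square costs for keeping a buffer bounded appear in [17, 18]. Our proof of (b) borrows this idea, with the entropy of the population as the buffer. The new work is to show that a controller can neither steer this entropy cheaply (Lemma 5) nor cancel its fluctuations (Lemma 7).

## 5 Conclusion

In the PB2 model, the copying rule fixes the limiting quality of the returned model. Hyperparameter selection can attain this limit, but only at rate $1/\log^2B$. Our results use the assumption of [2] that score increments do not depend on the weights. Parts (b) and (c) are asymptotic, and we make no empirical claims or claims about the cost of computing $q_s$. The sharp second-order constant remains open, as does the exact floor when surviving agents must keep their hyperparameters.

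## Appendix: Theoretical Results

We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Constants $c,C>0$ may change from line to line. They never depend on $B$, $T$ or the policy.

We use three standard Gaussian facts.

- We have $g=\sum_{n\in\mathbb N^d}\xi_n\phi_n$, with $\xi_n$ i.i.d. standard normal and $\phi_n(x)=e^{-|x|^2/2}x^n/\sqrt{n!}$. Here $\sum_n\phi_n^2=1$ and $\sum_n\|\phi_n\|^{1/2}<\infty$.
- The variable $\|g\|$ has Gaussian tails. Since polynomials are dense, $g$ has full support in $C^2(\mathcal X)$, and hence in $C^1(\mathcal X)$ and $C(\mathcal X)$.
- The pair $(s,f)$ is exchangeable, and the operator $Ph(s)=\mathbb E_gh(f)$ has norm $\alpha$ on centered $L^2$ functions. Interpolating with $L^\infty$ gives

$$\|P^jh-\mathbb Eh\|_p\le2\alpha^{2j/p}\|h\|_p\qquad(2\le p<\infty).\tag{3}$$

Let $p_q(dx)=e^{\theta f(x)}q(dx)/Z_q$ and $K_q=\mathrm{KL}(p_q\|q)$. Then

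$$0\le K_q\le2\theta\|f\|,\qquad \mathbb E_gK_q=\theta\Lambda_{s,q}'-\Lambda_{s,q}.$$

Put $J(s)=\mathbb E_gK_{q_s}$.

### A.1 The Floor

Apply the Donsker–Varadhan inequality, with the law of $X$ given $s$ as reference measure. This gives

$$\theta\,(M-D(R))\le R+\Lambda(\theta)\qquad\text{for all }\theta>0.\tag{4}$$

**Proof of Proposition 1.** Taking $X\in\arg\max s$ gives $D(R)\le(1-\alpha)M$. Taking the maximizer of $f$ over finer and finer finite grids shows $D(R)\to0$. Jensen's inequality gives $\Lambda(\theta)\le\theta\alpha M+\theta^2\omega/2$. Optimizing (4) over $\theta$ then gives $D(R)\ge(1-\alpha)M-\sqrt{2\omega R}$.

Let $\mathcal A$ be the set of $h\in C^2(\mathcal X)$ with an interior maximizer and $-3\mathbf I\prec\nabla^2h\prec-\mathbf I$ everywhere. It is open and nonempty, so $p_0=\mathbb P(f\in\mathcal A)>0$, and $p_0$ does not depend on $\omega$. For $h\in\mathcal A$ we have $\max h-h(x)\ge|\nabla h(x)|^2/18$.

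Consider the event $E=\{|\nabla f(X)|^2\le u\omega\}$, where $0<u<1$. If $X$ and $f$ were independent given $s$, then given $(s,X)$ the vector $\nabla f(X)$ would be Gaussian with covariance $\omega\mathbf I$. The event $E$ would then have probability at most $u^{d/2}$. By data processing, $I(f;X\mid s)\le R$ therefore implies

$$\mathbb P(E)\le\frac{R+\log2}{\log u^{-d/2}}.$$

Choose $u$ so that this is at most $p_0/2$. Then $D(R)\ge p_0u\omega/36$. ∎

**Proof of Lemma 2.** The function $\Lambda_{s,q}(\theta)$ is jointly continuous, and the set of $q$ is weakly compact, so a maximizer exists. If $q$ and $q'$ are maximizers, strict concavity of the logarithm gives $Z_q=Z_{q'}$ almost surely. Full support then gives $\int e^h\,d(q-q')=0$ for all continuous $h$, so $q=q'$. Uniqueness and compactness give continuity. Differentiating from $q_s$ towards $\delta_x$ gives (1).

By Danskin's theorem, $\Lambda_s'=\Lambda'_{s,q}$ at $q=q_s$. Hence $\Lambda$ is $C^1$ on $(0,\infty)$, and $\theta\Lambda'-\Lambda=\mathbb EJ$ is continuous and tends to $0$ as $\theta\to0$.

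Drawing $X$ from $p_{q_s}$ gives $I(f;X\mid s)\le\mathbb EJ$ and $\mathbb Ef(X)=\Lambda'(\theta)$. Also $\Lambda'(\theta)\ge\Lambda(\theta)/\theta\to M$ as $\theta\to\infty$, as is seen by taking $q$ uniform. If $\mathbb EJ\le R$ for all $\theta$, we would get $D(R)=0$, contrary to Proposition 1. So $\mathbb EJ=R$ for some $\theta$. For this $\theta$,

$$M-D(R)\ge\Lambda'(\theta)=(R+\Lambda(\theta))/\theta,$$

and (4) gives equality. ∎

From now on $R=\log m$, $D=D(R)$, and $\theta$ is fixed as in (2). Omitted arguments of $\Lambda$ equal $\theta$.

### A.2 Stability of the Sampling Distribution

We show that a nearly optimal $q$ has nearly the same expected divergence $K_q$ as $q_s$.

**Lemma 4.** *For all $\eta>0$, we have $\Lambda(\theta+\eta)+\Lambda(\theta-\eta)-2\Lambda(\theta)\le C\eta^2$.*

*Proof.* Let

$$\Psi(u,\beta)=\max_q\mathbb E_g\log\int e^{u+\beta g}dq,\qquad \Xi(a,\beta)=\mathbb E\Psi(as,\beta).$$

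Then $\Lambda(\theta)=\Xi(\theta\alpha,\theta\sqrt\omega)$, and $\Xi$ is convex on $\mathbb R^2$. In particular,

$$\Xi(a+\epsilon,\beta+\epsilon')\le\tfrac12\Xi(a+2\epsilon,\beta)+\tfrac12\Xi(a,\beta+2\epsilon').$$

It therefore suffices to bound the second difference in each variable separately, at $a=\theta\alpha$ and $\beta=\theta\sqrt\omega$.

*The variable $a$.* If $\varphi:\mathbb R\to\mathbb R$ is $1$-Lipschitz and $\xi$ is standard normal, then for all $z>0$,

$$\mathbb E[\varphi((a+z)\xi)+\varphi((a-z)\xi)-2\varphi(a\xi)]\le Cz^2.\tag{5}$$

For $z\le a/2$, differentiate the $\mathcal N(0,a^2)$ density twice in $a$. For $z>a/2$, use the Lipschitz bound $2z$.

Write $s=\sum\xi_n\phi_n$, and let $\varpi_n\propto\|\phi_n\|^{1/2}$ sum to one. Then

$$(a\pm\epsilon)s=\sum_n\varpi_n\big(as\pm\epsilon\xi_n\phi_n/\varpi_n\big).$$

The map $\Psi(\cdot,\beta)$ is convex and $1$-Lipschitz. Apply Jensen's inequality to this combination, and then apply (5) to each coordinate with the others fixed. The second difference is at most $C\epsilon^2\sum_n\|\phi_n\|/\varpi_n\le C\epsilon^2$.

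*The variable $\beta$.* Fix $u$; the constants below do not depend on it. Let $h_q(\beta)=\mathbb E\log\int e^{u+\beta g}dq$, and let $\langle\cdot\rangle_q$ denote the corresponding Gibbs average. Then $0\le h_q''\le\mathbb E\|g\|^2$. Let $q_*$ be optimal at $\beta$, and set

$$U=\log\frac{\int e^{u+\beta g}dq}{\int e^{u+\beta g}dq_*},\qquad \chi=-\mathbb EU\ge0.$$

We claim that $|h_q'(\beta)-h_{q_*}'(\beta)|\le C\sqrt\chi$.

Write $g=\sum\xi_n\phi_n$ and $\partial_n=\partial/\partial\xi_n$. Gaussian integration by parts gives

$$h_q'(\beta)=\beta\Big(1-\mathbb E\sum_n\langle\phi_n\rangle_q^2\Big)\in[0,\beta],$$

which proves the claim for $\chi>1$.

Suppose $\chi\le1$, and put $A_n=\langle\phi_n\rangle_q+\langle\phi_n\rangle_{q_*}$. Since $\partial_nU=\beta(\langle\phi_n\rangle_q-\langle\phi_n\rangle_{q_*})$, a second integration by parts gives

$$h_{q_*}'-h_q'=\sum_n\mathbb E[A_n\partial_nU]=\mathbb E\Big[U\sum_n(\xi_nA_n-\partial_nA_n)\Big].$$

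The inner sum is at most $2\|g\|+2\beta$ in absolute value. As in (1), optimality of $q_*$ gives $\mathbb Ee^U\le1$. Hence

$$\mathbb E\frac{U^2}{1+|U|}\le C\,\mathbb E[e^U-1-U]\le C\chi.$$

Also $U$ is $2\beta$-Lipschitz in $g$, so $|U|\le1+2\beta(\|g\|+\mathbb E\|g\|)$. The Cauchy–Schwarz inequality now proves the claim.

Taylor's formula yields, for every $q$,

$$h_q(\beta\pm\epsilon)\le h_{q_*}(\beta)\pm\epsilon h_{q_*}'(\beta)-\chi+C\epsilon\sqrt\chi+C\epsilon^2.$$

The last three terms total at most $C\epsilon^2$. Maximize over $q$, add the two signs, and average over $u=as$. ∎

**Lemma 5.** *Let $q$ be random, with $(s,q)$ independent of $g$. If $\mathbb E[\Lambda_s-\Lambda_{s,q}]\le\eta^2$ for some $\eta\in(0,1]$, then $\mathbb E|\mathbb E_gK_q-J(s)|\le C\eta$.*

*Proof.* Put $\chi=\Lambda_s-\Lambda_{s,q}$ and $\varrho=\Lambda_s(\theta+\eta)+\Lambda_s(\theta-\eta)-2\Lambda_s$. By convexity,

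$$\Lambda_{s,q}\pm\eta\Lambda_{s,q}'\le\Lambda_s(\theta\pm\eta)\le\Lambda_s\pm\eta\Lambda_s'+\varrho.$$

Thus $|\Lambda_{s,q}'-\Lambda_s'|\le(\chi+\varrho)/\eta$. Now use the identity $\mathbb E_gK_q-J(s)=\theta(\Lambda'_{s,q}-\Lambda'_s)+\chi$ and Lemma 4. ∎

### A.3 Lower Bounds

Let $L=\log B$ and $W_t=\sum_be^{\theta F_t^b}$. Let $H_t\in[0,L]$ be the entropy of the weights $e^{\theta F_t^b}/W_t$.

Choose $t$ uniformly from $\{1,\dots,T\}$, independently of everything else. Write $s=f_{t-1}$, $f=f_t$, $H=H_{t-1}$, $H'=H_t$ and $\pi=\pi_t$. Let $w$ and $w'$ be the weights at times $t-1$ and $t$.

Let $\mathcal F$ record $t$ and everything up to the ranking in round $t$, including $f_0,\dots,f_{t-1}$. Let $\mathcal G$ also record the parents $\pi(b)$ and the chosen points $x_b$. The innovation $g=g_t$ is independent of $\mathcal G$. Define

$$u_b=\frac{w_{\pi(b)}}m,\qquad e_b=\frac{e^{\theta f(x_b)}}{Z_{q_s}},\qquad Y_1=\sum_bu_b,\qquad q=\sum_b\frac{u_b}{Y_1}\delta_{x_b},\qquad Y_2=\frac{Z_q}{Z_{q_s}},$$

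$$Y=Y_1Y_2=\sum_bu_be_b=\frac{W_t}{mZ_{q_s}W_{t-1}}.$$

Given $\mathcal F$, an agent has $0$, $1$ or $1+\mathrm{Bin}(N,1/N')$ children. This count has mean at most $m$, and each of its moments is bounded uniformly in $B$. Together with (1), this gives

$$\mathbb E[Y_1\mid\mathcal F]\le1,\qquad \mathbb E[Y_2\mid\mathcal G]\le1.$$

The variable $mY_1$ is a convex combination of the counts, and $Y_2\le e^{2\theta\|f\|}$. So $Y_1$ and $Y$ have uniformly bounded moments of every order.

We have $\theta\max_bF_T^b\le\log W_T$ and $W_0=B$. Telescoping $\log W_t$ and using (2) gives

$$\mathbb E\mathcal R_T\ge TD+\theta^{-1}\big(T\,\mathbb E[-\log Y]-L\big).\tag{6}$$

**Proof of Theorem 3(a).** Jensen's inequality gives $\mathbb E[-\log Y]\ge0$. Apply (6). ∎

For part (b), fix $\epsilon\in(0,1)$, put $\eta=\epsilon/L$, and suppose that

$$T\ge L^5\quad\text{and}\quad\mathbb E[-\log Y]\le\eta^2.\tag{7}$$

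We will derive a contradiction. The constants $C$ below do not depend on $\epsilon$, and $B$ is taken large in terms of $\epsilon$.

Both $\mathbb E[-\log Y_1]$ and $\mathbb E[-\log Y_2]$ are nonnegative, so each is at most $\eta^2$. Since $v-1-\log v\ge(\sqrt v-1)^2$, we obtain

$$1-\mathbb EY\le\eta^2,\qquad \|\sqrt Y-1\|_2\le\eta,\qquad\|\sqrt{Y_1}-1\|_2\le\eta,\qquad\mathbb E[\Lambda_s-\Lambda_{s,q}]\le\eta^2.\tag{8}$$

By (3) and $\mathbb EJ=R$, the series $\psi_0=\sum_{j\ge0}P^j(R-J)$ converges in every $L^p$ with $p<\infty$. It satisfies

$$\psi_0-P\psi_0=R-J.\tag{9}$$

Let $\psi$ be $\psi_0$ clipped to $[-L,L]$, so that $\|\psi-\psi_0\|_1\le CL^{-2}$. Set

$$G=H+\psi(s),\qquad G'=H'+\psi(f),\qquad\Delta=G'-G.$$

Then $|G|,|G'|\le2L$ and $|\Delta|\le3L$. The next two lemmas give conflicting bounds on the fluctuations of this corrected entropy.

**Lemma 6.** *Under (7), $\mathbb E[Y\Delta^2]\le C\epsilon$ for large $B$.*

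*Proof.* Since $w_b'=u_be_b/Y$,

$$-\log w_b'=-\log w_{\pi(b)}+R-\log\big(e^{\theta f(x_b)}/Z_q\big)+\log Y_1.$$

Averaging against $w'$ gives $Y\Delta=A+Y\log Y_1+YQ$, where

$$A=\sum_bu_be_b(-\log w_{\pi(b)}-H),\qquad Q=R-K_q+\psi(f)-\psi(s).$$

We bound the conditional mean of each term.

*First term.* Let $\mu_i=m^{-1}\mathbb E[\sum_{b:\pi(b)=i}e_b\mid\mathcal F]$. By (1), $\mu_i\in[0,1]$. Also $\sum_iw_i\mu_i=\mathbb E[Y\mid\mathcal F]$. As $\sum_iw_i(\log w_i+H)=0$,

$$\mathbb E[A\mid\mathcal F]=\sum_iw_i(1-\mu_i)(\log w_i+H).$$

If $w_i\ge B^{-3}$, then $|\log w_i+H|\le3L$. The other indices contribute at most $3LB^{-2}$ in total. By (8),

$$\mathbb E\big|\mathbb E[A\mid\mathcal F]\big|\le3L\eta^2+3LB^{-2}\le C\eta.$$

*Second term.* Use $|v\log v|\le|\sqrt v-1|(\sqrt v+1)(1+v)$, Cauchy–Schwarz and (8). They give $\mathbb E|Y\log Y_1|\le\mathbb E|Y_1\log Y_1|\le C\eta$.

*Third term.* The moments of $Q$ are bounded, so in the same way $\mathbb E|(Y-1)Q|\le C\eta$. By (9), $\mathbb E[Q\mid\mathcal G]$ equals $J(s)-\mathbb E_gK_q$ up to an $L^1$ error of $CL^{-2}$. By (8) and Lemma 5, its $L^1$ norm is at most $C\eta$.

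Together these bounds give

$$\mathbb E\big|\mathbb E[Y\Delta\mid\mathcal F]\big|\le C\eta.\tag{10}$$

Now write $\Sigma=\mathbb E[Y\Delta^2]$ as

$$\Sigma=\mathbb E[G'^2-G^2]+\mathbb E[(Y-1)(G'+G)\Delta]-2\,\mathbb E[G\,Y\Delta].$$

The first term telescopes over $t$, and is at most $4L^2/T\le\epsilon$. The last is at most $C\epsilon$ in absolute value, by (10). For the middle term use

$$|Y-1|\le2\sqrt Y\,|\sqrt Y-1|+(\sqrt Y-1)^2.$$

With Cauchy–Schwarz and (8), this bounds it by $8\epsilon\sqrt\Sigma+12\epsilon^2$. Hence $\Sigma\le C\epsilon$. ∎

**Lemma 7.** *There is $\gamma>0$, independent of $\epsilon$, such that under (7), $\mathbb E[Y\Delta^2]\ge\gamma^4/4$ for large $B$.*

*Proof.* We exhibit states in which a good policy must put almost all its weight near one corner. It then has no way to offset the randomness of $\psi_0(f)$.

Choose $\kappa$ with $\theta\alpha\kappa\ge1+\theta^2\omega r/2$. Let $\mathcal C$ be the set of $C^1$ functions whose partial derivatives are everywhere less than $-\kappa$. We have $\mathrm{Var}(g(x)-g(0))\le|x|^2\le r|x|_1$. So for $s\in\mathcal C$ and any $q$, Jensen's inequality gives

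$$\Lambda_{s,q}-\Lambda_{s,\delta_0}=\mathbb E_g\log\int e^{\theta(f(x)-f(0))}dq\le\log\int e^{-|x|_1}dq\le-c\int|x|_1\,dq.$$

Thus $q_s=\delta_0$ and $J(s)=0$ on $\mathcal C$. By (8),

$$\mathbb E\Big[\mathbf 1_{s\in\mathcal C}\int|x|_1\,dq\Big]\le C\eta^2.\tag{11}$$

Let $\tilde H$ be the entropy of the weights $u_b/Y_1$; it is $\mathcal G$-measurable. We obtain $w'$ from these weights by multiplying by $e^{\theta(f(x_b)-f(0))}$ and normalizing. The total variation distance $\tau$ between the two therefore satisfies

$$\tau\le\theta e^{2\theta\|f\|}\max_j\|\partial_jf\|\int|x|_1\,dq.$$

Maximal coupling and Fano's inequality give $|H'-\tilde H|\le\tau L+h_2(\tau)$, where $h_2$ is binary entropy. By (11),

$$\mathbf 1_{s\in\mathcal C}\,(H'-\tilde H)\to0\quad\text{in probability as }B\to\infty,\tag{12}$$

uniformly over horizons and policies satisfying (7).

Next, suppose that $\psi_0(f)$ were conditionally constant given $s$, for almost every $s\in\mathcal C$. By (9), we would have $\psi_0(f)=\psi_0(s)-R$ almost surely on $\{s\in\mathcal C\}$. By exchangeability, also $\psi_0(s)=\psi_0(f)-R$ almost surely on $\{f\in\mathcal C\}$. By full support these two events intersect with positive probability, which contradicts $R>0$.

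Hence there are $\gamma>0$ and $\mathcal C'\subseteq\mathcal C$ with $\mathbb P(s\in\mathcal C')\ge\gamma$ and

$$\inf_z\mathbb P\big(|\psi_0(f)-z|>2\gamma\mid s\big)\ge\gamma\quad\text{for }s\in\mathcal C'.$$

Take the $\mathcal G$-measurable value $z=H+\psi(s)-\tilde H$, so that $\Delta=(H'-\tilde H)+\psi(f)-z$. Now use (12), together with $\psi(f)-\psi_0(f)\to0$ and $Y\to1$ in probability. We get

$$\mathbb P(|\Delta|>\gamma,\ Y\ge1/2)\ge\gamma^2-o(1),$$

which proves the lemma. ∎

**Proof of Theorem 3(b).** Fix $\epsilon$ with $C\epsilon<\gamma^4/4$. By Lemmas 6 and 7, (7) is impossible for large $B$. So $\mathbb E[-\log Y]>\epsilon^2/L^2$ whenever $T\ge L^5$. Substitute this into (6). ∎

### A.4 Convergence Analysis

Call $(f_t,\hat f_t)_t$ the *environment*. Label the scouts' observation noises by grid position. Then $\hat f_t$ is a fixed function of $f_t$ and fresh noise, and the environment is independent of the randomization used for copying and sampling. We discard the first round and treat the environment as a two-sided stationary sequence.

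The interpolation and noise errors satisfy, for large $B$,

$$\mathbb E\|\hat f_t-f_t\|\le C\big(B^{-1/(4d)}+B^{-1/8}\sqrt{\log B}\big)\le B^{-c}.\tag{13}$$

Write $Z_t,p_t,K_t$ for $Z_q,p_q,K_q$ with $q=q_{\hat f_{t-1}}$ and $f=f_t$. Let $v_t=\theta^2\mathrm{Var}_{p_t}(f_t)$. The function $\Lambda_{s,q}$ is $\theta$-Lipschitz in $s$. So (13) and Lemma 5 give

$$\mathbb E\log Z_t\ge\Lambda-B^{-c},\qquad|\mathbb EK_t-R|\le B^{-c}.\tag{14}$$

By continuity of $q_s$ and dominated convergence, $\bar v:=\mathbb Ev_t$ tends to $\theta^2\mathbb E\,\mathrm{Var}_{p_{q_s}}(f)$ as $B\to\infty$. This limit is positive, since otherwise $K_{q_s}=0$ almost surely, whereas $\mathbb EJ=R$. Thus $c\le\bar v\le C$ for large $B$.

**Lemma 8.** *Let $h_i$ be a fixed function of the environment on the window $[(i-1)n,in]$. For $2\le p<\infty$,*

$$\Big\|\max_{j\le n'}\Big|\sum_{i=1}^j(h_i-\mathbb Eh_i)\Big|\Big\|_p\le C_p\sqrt{n'}\,\|h_1\|_p,$$

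*with $C_p$ independent of $n$, $n'$ and $B$.*

*Proof.* Let $\mathbb E_i$ condition on the environment up to time $in$. Then $\mathbb E_{i-2}h_i$ is a function of $f_{(i-2)n}$. By (3),

$$\|\mathbb E_{i-j}h_i-\mathbb Eh_i\|_p\le C\alpha^{2j/p}\|h_1\|_p\qquad(j\ge0).$$

Expand $h_i-\mathbb Eh_i=\sum_{j\ge0}(\mathbb E_{i-j}h_i-\mathbb E_{i-j-1}h_i)$. For fixed $j$, these terms are martingale differences in $i$. Apply the Doob and Burkholder inequalities, and sum over $j$. ∎

Let $\tilde m=1+(m-1)(1-B^{-1/4})$. For a constant $c_0>0$ chosen later, let $\ell$ be the largest power of $4$ not exceeding $c_0\log B$. Given the environment, draw $X_t\sim p_t$ independently, and set

$$S_t=\sum_{u=1}^t\big(\theta f_u(X_u)-\log(\tilde mZ_u)\big).\tag{15}$$

**Lemma 9.** *There is $C_0$, independent of $c_0$, such that for large $B$, with probability $1-O(\ell^{-4})$,*

$$\mathbb P\big(|S_t|\le C_0\ell\text{ for all }t\le\ell^3\ \big|\ \text{environment}\big)\ge e^{-C_0\ell}.$$

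*Proof.* The increments of $S$ are $K_t-\log\tilde m+\zeta_t$. Given the environment, the $\zeta_t$ are independent and centered, with variance $v_t$ and $|\zeta_t|\le2\theta\|f_t\|$.

*Good environments.* Divide the time interval into $\ell$ blocks of length $\ell^2$, and let $2^{j_*}=\sqrt\ell$. The depth $\nu$ of a block is the least $j\le j_*$ with the following property: on each of its $2^j$ equal pieces, the partial sums of $K_t-\mathbb EK_t$ stay in $[-\ell,\ell]$. Set $\nu=j_*+1$ if there is no such $j$. Lemma 8 with $p=36$ gives

$$\mathbb P(\nu>j)\le C\,2^j(\ell^22^{-j})^{18}\ell^{-36}=C\,2^{-17j}.$$

In particular, $\|4^\nu\|_8\le C$. With probability $1-O(\ell^{-4})$, all of the following hold.

1. Every block has $\nu\le j_*$, by a union bound.
2. The sum of $4^\nu$ over the blocks is at most $C\ell$, by Lemma 8 with $p=8$.
3. Every dyadic piece of length $n\ge\ell^{3/2}$ has $V:=\sum v_t\in[n\bar v/2,\,2n\bar v]$. There are at most $2\ell^{3/2}$ such pieces, and each fails with probability $O(\ell^{-6})$ by Lemma 8.
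4. We have $2\theta\|f_t\|\le\ell^{1/4}$ for all $t\le\ell^3$.

*Crossing a piece.* Fix such an environment, and a constant $C_1$ with $C_1^2\ge8\bar v$. Consider one of the $2^\nu$ pieces of a block, entered at a point $z$ with $|z|\le C_1\ell$. By (14), the partial sums of $K_t-\log\tilde m$ on this piece stay in $[-2\ell,2\ell]$. Let $z'$ be their final value, and put $\delta=-(z+z')/V$.

By items 3 and 4, $|\delta\zeta_t|\le1/2$ for large $B$. So $\prod_t(1+\delta\zeta_t)$ is a probability density. Under the tilted law the $\zeta_t$ are independent, with mean $\delta v_t$ and variance at most $2v_t$. The mean path of $S$ therefore stays within $(2C_1+4)\ell$ of zero and ends at zero.

By Kolmogorov's inequality, $S$ stays within $C_1\ell$ of this path with tilted probability at least $1-2V/(C_1\ell)^2\ge1/2$. The density has second moment $\prod_t(1+\delta^2v_t)\le e^{\delta^2V}$. By Cauchy–Schwarz, the same event has original probability at least

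$$\tfrac14e^{-\delta^2V}\ge e^{-C2^\nu}.$$

On this event, $|S|\le(3C_1+4)\ell$ throughout the piece, and $S$ exits in $[-C_1\ell,C_1\ell]$. Multiplying over all pieces gives probability at least $\exp(-C\sum4^\nu)\ge e^{-C\ell}$. ∎

**Proof of Theorem 3(c).** Take $c_0=1/(40C_0)$. First suppose that agents are ranked by their true scores.

*A branching process below the population.* Suppose that at most $N'$ auxiliary particles can be matched to distinct agents with scores at least as large. Then the $i$th best particle can be matched to the $i$th ranked agent.

Draw an independent $\Pi\sim\mathrm{Poisson}(N'(\tilde m-1))$. By Chebyshev's inequality, $\Pi\le N-\lfloor\sqrt B\rfloor$ except with probability $O(B^{-1/2})$. Extend the parent choices of the overwritten non-scouts to an infinite i.i.d. sequence. Among the first $\Pi$ choices, the numbers falling on the different donors are independent $\mathrm{Poisson}(\tilde m-1)$ variables.

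Give each particle one child for its matched agent, and one for each such copy of that agent. A child adds the reward received by its agent. Given the environment, the particles thus branch independently with $1+\mathrm{Poisson}(\tilde m-1)$ children, each of which samples from $q_{\hat f_{t-1}}$. The matching persists unless $\Pi$ is too large or there are more than $N'$ particles. We may delete particles or lower their scores at any time.

*First phase of an epoch.* Start with one particle at the current best score. For $\lceil C\log B\rceil$ rounds, give every child the increment $-\|f_t\|$, and keep at most $\lceil\sqrt B\rceil$ particles. The number of particles never decreases. Below the cap, it grows by a factor $5/4$ or reaches the cap with probability bounded away from zero. For large $C$, a Chernoff bound shows that this phase ends with $\lceil\sqrt B\rceil$ particles of equal score, except with probability $1/B$.

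*Second phase.* Run for $\ell^3$ further rounds, with time counted from the start of this phase. Evaluate the sum (15) along each particle's own lineage, and delete the particle if that sum leaves $[-C_0\ell,C_0\ell]$. Condition on an environment satisfying Lemma 9.

Let $n_t$ count the surviving descendants of one initial particle. Changing measure from $q_{\hat f_{u-1}}$ to $p_u$ in each round gives

$$\mathbb En_t=\mathbb E\big[e^{-S_t};\ |S_u|\le C_0\ell\text{ for all }u\le t\big].$$

Hence $\mathbb En_t\le e^{C_0\ell}$ and $\mathbb En_{\ell^3}\ge e^{-2C_0\ell}$. In the same way, any surviving particle has at most $e^{2C_0\ell}$ expected surviving descendants at any later time. Splitting pairs of particles at their last common ancestor gives $\mathbb En_{\ell^3}^2\le C\ell^3e^{5C_0\ell}$. So for large $B$,

$$\mathbb P(n_{\ell^3}>0)\ge\frac{(\mathbb En_{\ell^3})^2}{\mathbb En_{\ell^3}^2}\ge e^{-10C_0\ell}\ge B^{-1/4}.$$

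The $\lceil\sqrt B\rceil$ independent families all die with probability at most $e^{-B^{1/4}}$. By Markov's inequality, their total size ever exceeds $N'$ with probability at most $C\ell^3B^{-1/2+1/40}$.

*Gain per epoch.* Outside an event of probability $O(\ell^{-4})$, the best score increases over the epoch by at least

$$-\sum_{\text{phase 1}}\|f_t\|+\frac1\theta\Big(\sum_{\text{phase 2}}\log(\tilde mZ_t)-C_0\ell\Big).$$

It always increases by at least $-\sum_{\text{epoch}}\|f_t\|$, because the top agent is never overwritten. Both bounds have $L^2$ norm $O(\ell^3)$. By Cauchy–Schwarz, the exceptional event costs $O(\ell)$ in expectation.

By (2) and (14), the expected gain is at least $\ell^3(M-D)-C\ell$, in an epoch of $\ell^3+O(\ell)$ rounds. Summing over epochs gives

$$\mathbb E\mathcal R_T\le T\big(D+C\ell^{-2}\big)+C\ell^3.$$

Since $\ell\asymp\log B$, this proves (c) for $T\ge\log^5B$.

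*Estimated rankings.* Let $\tilde F_t^b$ be the sum of $\hat f_u(x_u)+\|\hat f_u-f_u\|$ along the lineage of agent $b$. It induces the same ranking as the estimated scores, and its increments are at least the true rewards. The argument above therefore gives the same lower bound on $\mathbb E\max_b\tilde F_T^b$. For every agent,

$$F_T^b\ge\tilde F_T^b-2\sum_{u\le T}\|\hat f_u-f_u\|.$$

By (13), the returned model loses at most a further $2B^{-c}$ per round in expectation. ∎
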